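# Anytime Partial-Monotone Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an adaptive submodular function with adaptive monotonicity ratio $m$, Tang and Yuan proved that random greedy attains $m(1-1/e)+(1-m)/e$ under a cardinality constraint $k$. That policy must be told $k$, whereas the greedy policy for $m=1$ can be interrupted at any time. We ask how much of the guarantee survives when the budget is unknown, and answer exactly in the limit of large budgets. With polynomially many queries, the best ratio is $1/(4(1-m))$ for $m\le\frac{e-2}{2(e-1)}\approx0.209$, and $(1-1/e)(m+(1-m)/e)$ for larger $m$. More generally, a policy that may spend $\lambda k$ against the optimum for budget $k$ can attain $\max_{p\le1-e^{-\lambda}}p(1-(1-m)p)$, and no more. It follows that a constant-factor larger budget can make up for not knowing $k$ if and only if $m>1/2$. The results extend to knapsack constraints with small costs.

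## 1 Introduction

In adaptive submodular maximization [10], a policy selects items one at a time and sees the random state of each item it selects. A physician who orders tests, choosing each in the light of earlier results, is a standard example. A test can do harm, so the utility need not be monotone. The examination may also be cut short without warning. We therefore want an *anytime* policy, one whose first $k$ selections compete with the optimal adaptive policy for budget $k$, simultaneously for all $k$.

For monotone functions this costs nothing, because the greedy policy attains the optimal ratio $1-1/e$ without using $k$ [10]. Tang and Yuan [18] introduced the adaptive monotonicity ratio $m\in[0,1]$ and showed that random greedy [5,11,16] attains $m(1-1/e)+(1-m)/e$. However, random greedy draws each selection from the $k$ best items. How much is that knowledge of $k$ worth, as a function of $m$? To answer this, we let the anytime policy spend $\lambda k$ and define
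$$\beta(m,\lambda)=\max_{0\le p\le 1-e^{-\lambda}}p\,\bigl(1-(1-m)p\bigr).$$
The main case is $\lambda=1$. We prove three results.

1. A *Discounted Greedy Policy* attains $\beta(m,\lambda)-O_\lambda(\sqrt{\ln k/k})$ for all cardinality bounds $k$ at once. It does not need pointwise submodularity. For $\lambda=1$, a single parameter choice serves every $m\ge0.21$.
2. No policy with polynomially many queries beats $\beta(m,\lambda)$ by a constant, even for deterministic functions and even if only large budgets count. For $\lambda=1$ and $m\le\frac{e-2}{2(e-1)}$, this holds with unlimited computation.
3. The same ratio is optimal for an unknown knapsack budget when costs are small.

Table 1 compares these results with earlier ones.

| Source | Ratio | Functions | Needs $k$ |
|---|---|---|---|
| [18], random greedy | $m(1-1/e)+(1-m)/e$ | adaptive | yes |
| [10] | $1-1/e$ | adaptive, $m=1$ | no |
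| [12,14] | $m(1-1/e)$ | set functions | no |
| [8] | $1/4$ | set functions, $m=0$ | no |
| [18], sampling policy | $(m+1)/10$ | adaptive | no |
| this work | $\beta(m,1)-o(1)$, optimal | adaptive | no |

*Table 1. Guarantees under a cardinality constraint.*

*Additional related work.* Unknown budgets have been studied for monotone objectives in [4,13]. For non-monotone objectives, running greedy on a random sample [3,8,17,18,19] gives an order that does not depend on the cardinality bound. For set functions, combining [8] with the sampling bound of [14] gives $(1+m)/4$. That analysis gains nothing from a sampling rate above $1/2$, yet for $\lambda=1$ the optimal rate exceeds $1/2$ for every $m>0$. Getting past this rate is our main technical contribution. Our discount resembles those of measured continuous greedy [9] and perturbed greedy matching [1].

Our hard instance borrows three ideas:

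- directed cuts with rapidly growing weights, which give $1/4$ bounds in online models [6,2];
- dyadic averaging, as in adversarial prediction [7];
- a hidden optimal set [15,20].

For set functions with $m=0$ and $\lambda=1$, the value $1/4$ is within reach of these earlier techniques, and we claim no novelty for that corner.

## 2 Preliminaries

### 2.1 Items, States and Policies

There is a set $E$ of $n$ items. A random realization $\Phi$, with known distribution, assigns each item a state from a finite set. A *partial realization* $\psi$ records the states of a subset $\mathrm{dom}(\psi)$, and $\Phi\sim\psi$ means that $\Phi$ agrees with it. Only partial realizations of positive probability are considered.

A policy $\pi$ selects items sequentially, using the states observed so far and private randomness independent of $\Phi$. Given a utility function $f(S,\phi)\ge0$, let $f_{avg}(\pi)$ be the expected utility of the set that $\pi$ selects. The policy $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ as if nothing had been observed. Thus $\pi@\pi'$ and $\pi'@\pi$ select the same set.

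### 2.2 Problem Formulation

Item $v$ has cost $c(v)\in[1,C]$, and $c(S)=\sum_{v\in S}c(v)$. Let $\mathrm{OPT}(k)$ be the largest value of a policy that always spends at most $k$. The truncation $\pi_{[b]}$ runs $\pi$ and halts just before the first selection that would raise its cost above $b$. Given $\lambda>0$, we seek a single policy $\pi$ for which $f_{avg}(\pi_{[\lambda k]})/\mathrm{OPT}(k)$ is large for all large $k$.

### 2.3 Additional Notations

Write $x^+=\max\{x,0\}$, $f_0=\mathbb E f(\emptyset,\Phi)$, and
$$\Delta(v\mid\psi)=\mathbb E\bigl[f(\mathrm{dom}(\psi)\cup\{v\},\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\bigr].$$

**Definition 1** [10]. The function $f$ is *adaptive submodular* if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi\subseteq\psi'$ and $v\notin\mathrm{dom}(\psi')$.

**Definition 2** [18]. The function $f$ is *$m$-adaptive monotone* if $f_{avg}(\pi@\pi')\ge m f_{avg}(\pi)$ for all policies $\pi,\pi'$.

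Let $\psi^v$ be everything observed before a policy selects $v$. Conditioning on the history before each selection gives
$$f_{avg}(\pi)=f_0+\mathbb E\sum_{v\text{ selected}}\Delta(v\mid\psi^v).\tag{1}$$

For $k\ge3$ put $\delta=\sqrt{C\ln k/k}$. We use a Chernoff bound in the following form.

**Lemma 1.** *Let $X_1,X_2,\dots$ be a finite adapted sequence with values in $[0,B]$, where $\delta B\le C$. If $\sum_s\mathbb E[X_s\mid\text{past}]\le\mu$ always holds, then*
$$\mathbb E\Bigl(\sum_sX_s-\mu-\Bigl(1+\frac{B\mu}{Ck}\Bigr)\delta k\Bigr)^+\le\delta .$$

*Proof:* Let $t=\delta/C$. Since $tB\le1$, we have $e^{tX_s}\le1+(t+t^2B)X_s$. Hence $\exp\bigl(t\sum X_s-(t+t^2B)\sum\mathbb E[X_s\mid\text{past}]\bigr)$ is a supermartingale, and
$$\mathbb E\,e^{t(\sum X_s-\mu)}\le e^{t^2B\mu}=k^{B\mu/(Ck)}.$$
Using $y^+\le e^{ty}/t$ and $t\delta k=\ln k$, the expectation in the lemma is at most $1/(tk)=\delta/\ln k\le\delta$. □

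## 3 Cardinality Constraint

In this section $c\equiv1$ and $C=1$. We keep both symbols in the analysis of the policy so that Section 4 can reuse it.

The Discounted Greedy Policy $\pi^{dg}$ repeatedly gives the best item a small chance of being selected. Each failure lowers that item's priority, and $n$ failures remove the item. No item is therefore selected with probability above the parameter $p\in(0,1)$.

> **Algorithm 1: Discounted Greedy Policy $\pi^{dg}$**
>
> 1. Set $a=(1-p)^{1/n}$, $q=1-a$, $\psi=\emptyset$, and $\ell(v)=0$ for all $v$. An item is *open* if it is unselected and $\ell(v)<n$.
> 2. While some open item has $\Delta(v\mid\psi)>0$:
>    - take an open $v$ of largest *priority* $a^{\ell(v)}\Delta(v\mid\psi)/c(v)$, breaking ties in a fixed order;
>    - with probability $q$, select $v$ and add $(v,\Phi(v))$ to $\psi$;
>    - increase $\ell(v)$ by one.

The policy has at most $n^2$ iterations. It makes $O(n)$ oracle queries at the start and after each selection.

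**Theorem 1.** *Let $f$ be adaptive submodular and $m$-adaptive monotone, and let $0<p\le1-e^{-\lambda}$. For every $3\le k\le n$,*
$$f_{avg}(\pi^{dg}_{[\lambda k]})\ge\Bigl(p\bigl(1-(1-m)p\bigr)-O_\lambda\bigl(\sqrt{\ln k/k}\bigr)\Bigr)\mathrm{OPT}(k).$$

*Proof:* Fix $k$ and write $\mathrm{OPT}=\mathrm{OPT}(k)$. Let $\pi^*$ be a deterministic optimal policy, and let $S^*$ be the set it selects, which is a function of $\Phi$. We may assume $\delta\le\min\{e^{-\lambda},\sqrt{\lambda/2}\}$, since otherwise the claim is vacuous for a suitable implied constant.

Call each iteration an *offer*. After $s$ offers, let $\psi_s$, $S_s$ and $\ell_s$ be the observation, the selected set and the counters. Offer $s$ goes to item $v_s$. It has *level* $h_s=\ell_{s-1}(v_s)$, *cost* $c(v_s)$ and *gain* $d_s=\Delta(v_s\mid\psi_{s-1})>0$. Let $\Gamma_s$ be the total gain of the successful offers among the first $s$.

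Let $\tau_s$ be the largest priority of an open item after $s$ offers, or $0$ if the policy has stopped. By adaptive submodularity, $\tau_s$ is nonincreasing. We also have
$$d_s=c(v_s)a^{-h_s}\tau_{s-1},\qquad a^{-n}\le e^\lambda,\qquad qn\le\lambda,\qquad \frac1n\le\frac Ck\le\delta^2,\qquad \tau_0\le\mathrm{OPT}.\tag{2}$$
The last inequality holds because every single item is feasible and costs at least $1$.

The first lemma extends the sampling bounds of [5,14] for set functions, and that of [18] for rate $1/2$.

**Lemma 2.** *For every stopping time $\sigma$ of $\pi^{dg}$,*
$$\bigl(1-(1-m)p\bigr)\mathrm{OPT}\le f_0+\mathbb E\,\Gamma_\sigma+\mathbb E\sum_{o\in S^*\setminus S_\sigma}\Delta(o\mid\psi_\sigma).$$

*Proof:* Let $\pi$ be $\pi^{dg}$ stopped after $\sigma$ offers. By (1) and adaptive submodularity, $f_{avg}(\pi@\pi^*)$ is at most the right-hand side. It remains to bound $f_{avg}(\pi^*@\pi)$ from below.

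Generate the randomness as follows. Independently for each $v$, draw $t_v\in\{0,\dots,n-1\}$ with $\Pr[t_v=h]=qa^h/p$, and an independent bit $\xi_v$ with mean $p$. The level-$h$ offer to $v$ succeeds exactly when $t_v=h$ and $\xi_v=1$. Given $h$ earlier failures, this has probability $q$, as required.

Say that $v$ is *marked* when it receives its level-$t_v$ offer, provided this is one of the first $\sigma$ offers. Let $\psi^v$ be the observation just before that offer. Neither the event that $v$ is marked nor $\psi^v$ depends on $\xi_v$.

Let $\pi'$ simulate $\pi$ but select every marked item, withholding the extra observations from the simulation. This is a valid policy, and its observation $\hat\psi^v$ before selecting $v$ contains $\psi^v$. Let $\psi^*$ be the final observation of $\pi^*$. With sums over marked $v\notin S^*$,
$$\begin{aligned}
f_{avg}(\pi^*@\pi)-\mathrm{OPT}&=\mathbb E\sum_v\xi_v\,\Delta(v\mid\psi^*\cup\psi^v)=p\,\mathbb E\sum_v\Delta(v\mid\psi^*\cup\psi^v)\\
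&\ge p\,\mathbb E\sum_v\Delta(v\mid\psi^*\cup\hat\psi^v)=p\bigl(f_{avg}(\pi^*@\pi')-\mathrm{OPT}\bigr)\\
&\ge-p(1-m)\mathrm{OPT}.
\end{aligned}$$
The first inequality is adaptive submodularity, and the second is Definition 2. □

We apply Lemma 2 at $n$ stopping times. To define them, we sort the offers into batches of cost about $k$, which play the role of the candidate pools of random greedy. Put
$$K=k\bigl(1+(1+e^\lambda)\delta\bigr)/a .$$
By (2), $K=k(1+O_\lambda(\delta))$.

Set $\sigma_{-1}=0$. For $j=0,\dots,n-1$, define the batch $B_j$ and the time $\sigma_j$ as follows.

- Initially, $B_j$ consists of the level-$j$ offers among the first $\sigma_{j-1}$ offers.
- While $c(B_j)<K$ and the policy has not stopped, run one more offer, and add it to $B_j$ if its level is at most $j$.
- Let $\sigma_j$ be the total number of offers made when this loop ends.

Each $\sigma_j$ is a stopping time. Offer $s$ has *phase* $j_s=j$ if $\sigma_{j-1}<s\le\sigma_j$. Put $\sigma=\sigma_{n-1}$. Each offer $s\le\sigma$ lies in exactly one batch, namely $B_{\max\{j_s,h_s\}}$.

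**Lemma 3.** *For every $j$, $c(B_j)<K+C$. If $\tau_{\sigma_j}>0$, then $c(B_j)\ge K$.*

*Proof:* The second claim is the stopping rule. For the first, offers are added only while the cost is below $K$, so it suffices to bound the initial content. This is empty for $j=0$. For $j\ge1$, each initial offer of $B_j$ was preceded by a level-$(j-1)$ offer to the same item, and that offer lies in $B_{j-1}$. The initial cost is thus at most $c(B_{j-1})$, and induction applies. □

Define weights and *credits* by
$$\omega_j=qa^{n-1-j},\qquad \kappa_s=qa^{n-j_s}d_s\quad(s\le\sigma).$$
Then $\sum_{i\ge j}\omega_i=1-a^{n-j}$, and in particular $\sum_j\omega_j=p$. Since $\mathbb E\,\Gamma_{\sigma_j}=\mathbb E\sum_{s\le\sigma_j}qd_s$, exchanging sums gives
$$\sum_j\omega_j\,\mathbb E\,\Gamma_{\sigma_j}+\mathbb E\sum_{s\le\sigma}\kappa_s=\mathbb E\,\Gamma_\sigma.\tag{3}$$

We show that the credits pay for the last term in Lemma 2. Call offer $s\le\sigma$ *reserved* if $v_s\in S^*$ and $h_s\ge j_s$, and *free* otherwise. Let
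$$A_j=\{o\in S^*:\ell_{\sigma_j}(o)>j\}.$$
The items of $A_j$ are paid for by their own reserved offers, and the other items of $S^*$ by the free offers.

**Lemma 4.** $\displaystyle\mathbb E\sum_j\omega_j\sum_{o\in A_j\setminus S_{\sigma_j}}\Delta(o\mid\psi_{\sigma_j})\le\mathbb E\sum_{s\text{ reserved}}\kappa_s$.

*Proof:* Condition on $\Phi$ and fix $o\in S^*$. The sequence $D_s=\Delta(o\mid\psi_s)^+$ is nonincreasing, and is zero once $o$ is selected. Define
$$P(s,j)=a^nD_s\bigl(a^{-\ell_s(o)}-a^{-j}\bigr)^+ .$$

Consider an offer $s$ of phase $j$. Its item, level and phase are determined before its coin is tossed. Suppose it is a reserved offer to $o$, of level $h\ge j$. On success $P(s,j)=0$, and on failure $D_s=D_{s-1}=d_s$. The conditional expectation of $P(s,j)-P(s-1,j)$ is therefore
$$a^nd_s\bigl[a(a^{-h-1}-a^{-j})-(a^{-h}-a^{-j})\bigr]=qa^{n-j}d_s=\kappa_s .$$
An offer to $o$ of level below $j$ leaves $P$ at zero. An offer to another item cannot increase $P$.

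At the end of phase $j$,
$$P(\sigma_j,j)-P(\sigma_j,j+1)=\omega_jD_{\sigma_j}\mathbf 1[o\in A_j].$$
Finally, $P(0,0)=P(\sigma,n)=0$. Telescoping, taking expectations and summing over $o$ proves the lemma. □

**Lemma 5.** *For every $j$,*
$$\omega_j\,\mathbb E\sum_{o\in S^*\setminus(A_j\cup S_{\sigma_j})}\Delta(o\mid\psi_{\sigma_j})\le\mathbb E\sum_{s\in B_j\text{ free}}\kappa_s+\omega_j\,\delta\,\mathrm{OPT}.$$

*Proof:* Write $\tau=\tau_{\sigma_j}$. An offer $s\in B_j$ has $s\le\sigma_j$ and $j_s+h_s\ge j$. By (2),
$$\kappa_s=qa^{n-j_s-h_s}c(v_s)\tau_{s-1}\ge a\,\omega_j\,c(v_s)\,\tau .$$
This is the step that needs the discount. The reserved offers in $B_j$ are exactly the level-$j$ offers to $A_j$. Hence, by Lemma 3,
$$\sum_{s\in B_j\text{ free}}\kappa_s\ge\omega_j\,\tau\,\bigl(aK-c(A_j)\bigr).\tag{4}$$

Now regard each item as holding $n$ independent coins of success probability $q$, drawn in advance and used in order. Let
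$$Z=a^{-j}\sum_{o\in S^*}c(o)\,\mathbf 1[\text{the first $j$ coins of $o$ fail}].$$
Let $Y$ be the expectation of $Z$ given $\Phi$ and the history of the first $\sigma_j$ offers. Under this conditioning, the unused coins keep their original distribution.

Each $o\in A_j$ contributes $c(o)a^{-j}\ge c(o)$ to $Y$. An unselected $o\in S^*\setminus A_j$ has failed $\ell\le j$ times, so it contributes $c(o)a^{-\ell}$. Such an item is open, so $\Delta(o\mid\psi_{\sigma_j})\le\tau c(o)a^{-\ell}$. Therefore
$$\sum_{o\in S^*\setminus(A_j\cup S_{\sigma_j})}\Delta(o\mid\psi_{\sigma_j})\le\tau\bigl(Y-c(A_j)\bigr)\le\tau\bigl(aK-c(A_j)\bigr)+\tau_0(Y-aK)^+.\tag{5}$$

Given $\Phi$, the variable $Z$ is a sum of independent terms in $[0,e^\lambda C]$, with mean $c(S^*)\le k$. Jensen's inequality and Lemma 1 give
$$\mathbb E(Y-aK)^+\le\mathbb E(Z-aK)^+\le\delta.$$
Combining this with (4), (5) and $\tau_0\le\mathrm{OPT}$ proves the lemma. □

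We return to the theorem. Apply Lemma 2 at each $\sigma_j$, multiply by $\omega_j$ and sum. Lemmas 4 and 5 and identity (3) yield
$$\Bigl(p\bigl(1-(1-m)p\bigr)-\delta\Bigr)\mathrm{OPT}\le f_0+\mathbb E\,\Gamma_\sigma.\tag{6}$$

It remains to compare $\Gamma_\sigma$ with the total gain $\Gamma'$ of $\pi^{dg}_{[\lambda k]}$. By Lemma 3 and (2),
$$\sum_{s\le\sigma}q\,c(v_s)\le\mu:=\lambda(K+C).$$
Put $b=\mu+(1+\mu/k)\delta k=\lambda k(1+O_\lambda(\delta))$. Lemma 1 with $B=C$ gives $\mathbb E(c(S_\sigma)-b)^+\le\delta$.

If $c(S_\sigma)\le\lambda k$, then $\Gamma_\sigma\le\Gamma'$. Otherwise the truncated policy spends some $b'\in(\lambda k-C,\lambda k]$, and $b'\ge\lambda k/2$. Let $\tau$ be the priority of the first selection that is cut off. By (2), every retained selection has gain per unit cost at least $\tau$, so $\Gamma'\ge\tau b'$. Every later selection has gain per unit cost at most $\min\{e^\lambda\tau,\tau_0\}$. Thus
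$$\Gamma_\sigma-\Gamma'\le e^\lambda\tau(b-b')+\tau_0(c(S_\sigma)-b)^+\le O_\lambda(\delta)\,\Gamma'+\tau_0(c(S_\sigma)-b)^+ .$$
Taking expectations and using (1),
$$f_0+\mathbb E\,\Gamma_\sigma\le(1+O_\lambda(\delta))\,f_{avg}(\pi^{dg}_{[\lambda k]})+\delta\,\mathrm{OPT}.$$
Together with (6), this proves the theorem. □

Optimizing $p$ gives $\beta(m,\lambda)$. We next show that this cannot be improved. Let $\beta(m,\infty)$ denote the maximum over all $p\in[0,1]$.

**Theorem 2.** *Fix $m\in[0,1]$, $\lambda>0$, an integer $k_0\ge1$ and $\rho>\beta(m,\lambda)$. No randomized policy making polynomially many value queries guarantees $f_{avg}(\pi_{[\lambda k]})\ge\rho\,\mathrm{OPT}(k)$ for all $k_0\le k\le n$ on all $m$-adaptive monotone, adaptive submodular instances. This holds even for instances with a single realization. If $\rho>\beta(m,\infty)$, it holds with no limit on queries.*

*Proof:* Suppose a policy has this guarantee, where we may assume $\rho\le1$. Put $\eta=1-m$ and fix $\varepsilon\in(0,1)$. Choose integers $d\ge\varepsilon^{-2}$ and $M\ge(2+\lambda)/\varepsilon$, and let $N=2^d$.

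**Lemma 6.** *There is a random pair $1\le J<I\le N$ such that every $z\in[0,1]^N$ with average $\bar z$ satisfies*
$$\mathbb E\bigl[z_I(1-\eta z_J)\bigr]\le\bar z(1-\eta\bar z)+\varepsilon .$$

*Proof:* Choose $t\in\{1,\dots,d\}$ uniformly, and then a uniform dyadic interval of length $2^t$. Choose $J$ from its left half and $I$ from its right half, uniformly and independently. If the two halves have averages $u-w$ and $u+w$, the conditional expectation is $u-\eta u^2+w+\eta w^2$. By concavity, $\mathbb E[u-\eta u^2]\le\bar z(1-\eta\bar z)$.

Let $V_t$ be the mean of the squared averages of the dyadic intervals of length $2^t$. Then $\mathbb E[w^2\mid t]=V_{t-1}-V_t$, so $\mathbb Ew^2=(V_0-V_d)/d\le1/(4d)$. Hence $\mathbb E[w+\eta w^2]\le1/\sqrt d\le\varepsilon$. □

*The instance.* For $1\le i\le N$, take a block $E_i$ of $k_i=k_0M^{2i}$ items, and put $x_i(S)=|S\cap E_i|/k_i$. Take a last block $E_{N+1}$ of $r^2$ items, where $k_{N+1}=r\ge k_0M^{2N+2}$ is large. Let $H$ be a uniformly random $r$-subset of this block. For $T\subseteq E_{N+1}$, define
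$$g_H(T)=\min\Bigl\{1-\varepsilon,\;1-e^{-|T\setminus H|/r}\,\theta\bigl(|T\cap H|/r\bigr)\Bigr\},\qquad
\theta(y)=\begin{cases}e^{-y},&y\le\varepsilon,\\ e^{-\varepsilon}(1+\varepsilon-y),&y>\varepsilon.\end{cases}$$
On $[0,1]$, the function $\theta$ is positive, decreasing, convex and $1$-Lipschitz. So $g_H$ is monotone and submodular, with marginals at most $1/r$. Also $g_H(\emptyset)=0$ and $g_H(H)=1-\varepsilon$. Put $x_{N+1}(S)=g_H(S\cap E_{N+1})$.

Let $\mu_{ij}=\Pr[J=j\mid I=i]$ for $2\le i\le N$, and let $\mu_{N+1,j}=1/N$. Define
$$f(S)=\sum_{i=1}^{N+1}M^i\,x_i(S)\Bigl(1-\eta\sum_{j<i}\mu_{ij}\,x_j(S)\Bigr).$$

In term $i$, the marginal of an item of $E_i$ is a product of two nonnegative nonincreasing functions of $S$. The marginal of an item from an earlier block is a nonpositive constant times $x_i(S)$. Hence $f$ is submodular. It lies between $m\bar f$ and $\bar f$ for the monotone function $\bar f=\sum_iM^ix_i$, so it is nonnegative and $m$-adaptive monotone. The sets $E_i$ and $H$ show that
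$$\mathrm{OPT}(k_i)\ge M^i\quad(i\le N),\qquad\mathrm{OPT}(k_{N+1})\ge(1-\varepsilon)M^{N+1}.$$

*The first $N$ budgets.* Let $T_i$ be the set selected by $\pi_{[\lambda k_i]}$, and put $X_i=x_i(T_i)$. In $f(T_i)$, the terms before term $i$ total at most $2M^{i-1}$. The terms after it total at most $\lambda k_i\max_{j>i}M^j/k_j\le\lambda M^{i-1}$. The sets $T_i$ are nested, so $x_j(T_i)\ge X_j$ for $j<i$. Consequently
$$f(T_i)/M^i\le X_i\Bigl(1-\eta\sum_{j<i}\mu_{ij}X_j\Bigr)+\varepsilon.\tag{7}$$

Let $x=\mathbb E\bigl[\frac1N\sum_{i\le N}X_i\bigr]$, where the expectation is over $H$ and the policy's randomness. Average (7) over $i=I$. Lemma 6 and concavity give
$$\rho\le x(1-\eta x)+2\varepsilon.\tag{8}$$
No query bound has been used, so this proves the last claim of the theorem.

*The last budget.* Let $g_0(T)=\min\{1-\varepsilon,1-e^{-|T|/r}\}$. Since $\theta(y)\le e^{-y}$, we have $g_H(T)=g_0(T)$ unless $|T|<r\ln(1/\varepsilon)$ and $|T\cap H|>\varepsilon r$. For a fixed $T$, this exception has probability at most
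$$2^r\bigl(\ln(1/\varepsilon)/r\bigr)^{\varepsilon r}=e^{-\Omega(r\ln r)}.$$

Run the policy with $g_0$ in place of $g_H$. Its polynomially many queried sets and its output $T_{N+1}$ are then independent of $H$. For large $r$, with probability at least $1-\varepsilon$, the two instances agree on all these sets. In that event the true run is identical, and $X_{N+1}\le1-e^{-\lambda}$. So (7) with $i=N+1$ gives
$$(1-\varepsilon)\rho\le(1-e^{-\lambda})(1-\eta x)+2\varepsilon.\tag{9}$$

By (8) and (9),
$$\rho\le\min\{x,1-e^{-\lambda}\}(1-\eta x)+3\varepsilon\le\beta(m,\lambda)+3\varepsilon .$$
This is a contradiction for small $\varepsilon$. □

**Corollary 1.** *For large budgets and polynomially many queries, the optimal anytime ratio is*
$$\beta(m,1)=\begin{cases}\dfrac1{4(1-m)},&m\le\dfrac{e-2}{2(e-1)},\\[2mm] \Bigl(1-\dfrac1e\Bigr)\Bigl(m+\dfrac{1-m}e\Bigr),&\text{otherwise.}\end{cases}$$
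*Moreover, some finite $\lambda$ satisfies $\beta(m,\lambda)\ge m(1-1/e)+(1-m)/e$ if and only if $m>1/2$.*

*Proof:* The function $p(1-(1-m)p)$ increases up to $p=1/(2(1-m))$, which gives the formula.

The known-budget guarantee equals $m-(2m-1)/e$. For $m>1/2$, it is below $m=\lim_{\lambda\to\infty}\beta(m,\lambda)$. For $m=1/2$, it equals $1/2$, which no $p<1$ attains. For $m<1/2$, we have $\beta(m,\lambda)\le1/(4(1-m))$. This convex function is below the guarantee at $m=0$ and equal to it at $m=1/2$, so it is strictly below on $[0,1/2)$. □

## 4 Knapsack Constraint

We now allow costs in $[1,C]$. Algorithm 1 already ranks items by discounted gain per unit cost, so it needs no change.

**Theorem 3.** *Let $f$ be adaptive submodular and $m$-adaptive monotone, and let $p$ attain $\beta(m,\lambda)$. For every $3\le k\le c(E)$,*
$$f_{avg}(\pi^{dg}_{[\lambda k]})\ge\Bigl(\beta(m,\lambda)-O_\lambda\bigl(\sqrt{C\ln k/k}\bigr)\Bigr)\mathrm{OPT}(k).$$
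*No anytime policy with polynomially many queries achieves a larger constant.*

*Proof:* The proof of Theorem 1 used only $1\le c(v)\le C$ and $k\le Cn$, and its error term is $O_\lambda(\delta)$. Unit costs are a special case, so Theorem 2 gives optimality. □

Since $\beta(m,1)\ge(m+1)/4$, for small costs the limiting ratio is at least $2.5$ times the $(m+1)/10$ of [18], and the budget need not be known.

Some restriction on costs is necessary when $\lambda=1$. Take $N$ items with costs $N+i$ and additive values $N^i$, for $1\le i\le N$. Under any budget $k\le2N$, at most the first selection survives truncation. Some item $i$ is selected first with probability at most $1/N$, so the ratio at $k=N+i$ is at most $2/N$.

## 5 Conclusion

We determined the optimal large-budget anytime ratio for every adaptive monotonicity ratio and every budget factor $\lambda$. For nearly monotone functions, not knowing the budget multiplies the term $(1-m)/e$ in the guarantee of [18] by $1-1/e$ and leaves the other term intact. Our positive results carry an error that vanishes as $k$ grows. We have not determined whether it can be removed at small $k$.
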